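# Vicious Walkers with Littlewood–Richardson Steps and the Three Tracy–Widom Laws

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study vicious walkers whose time steps are labelled by Young diagrams of arbitrary shape and act by the Littlewood–Richardson rule. Suppose that there are $n$ moves in total, that each step makes $O(\sqrt n)$ moves, and that the weights of an associated hook model stay in a compact subset of $(-1,1)$. When the walkers return along a second such sequence of steps, we prove that the leading walkers converge to the Airy point process. When the end points are free or paired, the first walker obeys the GOE or the GSE Tracy–Widom law. For one diagram $\mu$ repeated $T$ times, with the same steps for the return, the only assumption needed is $|\mu|=O(T)$.

## 1. Introduction

The paths of Fisher's vicious walkers [1] are encoded by Young tableaux [2, 3]. This correspondence places the leading walker [3, 4] beside random permutations [5] and the corner growth model [6], as a quantity governed by the Tracy–Widom laws [7].

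Hikami and Imamura [8] enlarged the model by mixing "normal" and "super" time steps. Their paths are counted by hook Schur functions, as in the point processes of Baik and Rains [9]. From a Toeplitz determinant they derived the GUE law, in agreement with a conjecture of Rains [10]. They left the orthogonal and symplectic classes for later work.

They also noted that the order of the steps does not matter, since the transfer matrices commute. This suggests a test of universality: allow every step that commutes with theirs. The extreme steps of this kind are labelled by Young diagrams. We know no determinantal or Pfaffian formula for the resulting measures.

We prove that their edge is nevertheless that of a hook model, with one normal step for each Frobenius arm and one super step for each Frobenius leg. We assume that each step makes $O(\sqrt n)$ of the $n$ moves, and that the weights of this hook model stay in a compact subset of $(-1,1)$. Theorem 1 gives the Airy point process for returning walkers, whose outward and return steps may differ. Theorem 2 gives the GOE and GSE laws for the first walker with free and paired end points.

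When all diagrams are single boxes, these are the known theorems on random permutations [5, 11] and involutions [9]. For products of general diagrams with components weighted by their dimension, limit shapes were found by Biane [12] and by Bufetov and Gorin [13]. The closest edge result is due to Ahn [14], who obtained the Airy process for dimension-weighted tensor products of a fixed, sufficiently large number of representations of a unitary group. His Schur generating function factorizes over the tensor factors. Our measures are built from multiplicities alone, and they have no such factorization. In another direction, Ref. [15] treats edge universality for Markov dynamics such as non-intersecting Bernoulli walks.

We fix some notation [16]. A symmetric function is regarded as a polynomial in the power sums $p=(p_1,p_2,\dots)$. For complex sequences we put
$$
\Phi_x(u)=\sum_j\frac{x_ju^j}{j},\qquad w_x(u)=\sum_jx_ju^j,\qquad (x^\theta)_j=e^{ij\theta}x_j,
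$$
$$
\langle x,y\rangle=\sum_j\frac{x_jy_j}{j},\qquad \|x\|^2=\langle x,\bar x\rangle,\qquad |x|_R^2=\sum_j|x_j|^2R^{2j}.
$$
Then $H(u)=e^{\Phi_p(u)}=\sum h_au^a$ and $1/H(v)=\sum e_b(-v)^b$. For $\mu=(a_1,\dots,a_d\,|\,b_1,\dots,b_d)$ in Frobenius notation,
$$
s_\mu=\det\big(s_{(a_i|b_j)}\big),\qquad \sum_{a,b}s_{(a|b)}u^a(-v)^b=\frac{H(u)/H(v)-1}{u-v}. \tag{1.1}
$$
The product $\operatorname{hk}(\mu)$ of the hook lengths satisfies
$$
\frac1{\operatorname{hk}(\mu)}=\det\Big(\frac1{a_i!\,b_j!\,(a_i+b_j+1)}\Big). \tag{1.2}
$$
We call the $2d$ numbers $a_i+\frac12$ and $-b_i-\frac12$ the *coordinates* of $\mu$. Their absolute values add up to $|\mu|$. The letters $C$ and $\eta$ denote large and small positive constants, which may change from line to line.

Section 2 defines the model. Section 3 estimates Schur functions at large complex power sums. Section 4 evaluates the partition function, and Section 5 derives the three limit laws. Examples and remaining questions are in Sections 6 and 7.

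## 2. Vicious Walker

### 2.1 Time steps

The $j$-th walker starts at $-j$. A configuration is a partition $\lambda$, in which this walker has moved $L_j=\lambda'_j$ units to the right. A normal step adds a horizontal strip to $\lambda$, and a super step adds a vertical strip.

A *step of shape* $\mu$ consists of $\ell(\mu)$ normal steps, with $\mu_i$ moves in the $i$-th of them. For all $i$ and $j$, we require that among the walkers $j,j+1,\dots$ at least as many move in the $i$-th normal step as in the next one. By the Littlewood–Richardson rule in the form of Ref. [17], the transfer matrix is multiplication by $s_\mu$ in the Schur basis.

A transfer matrix that commutes with multiplication by every $h_k$ is itself a multiplication operator. Its entries are nonnegative exactly when the multiplier is Schur positive. So the steps just defined are the extreme rays of the cone of commuting steps.

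A *schedule* is a list $\mu^1,\dots,\mu^T$ of nonempty diagrams with $n$ boxes in total. The number $m_\lambda$ of paths ending at $\lambda$ is given by
$$
G=\prod_is_{\mu^i}=\sum_\lambda m_\lambda s_\lambda .
$$
A tilde marks the same objects for a second schedule, also with $n$ boxes. We consider three boundary conditions.

* **(U)** The walkers return along the second schedule: $\operatorname{Prob}(\lambda)\propto m_\lambda\tilde m_\lambda$.
* **(O)** The end points are free: $\operatorname{Prob}(\lambda)\propto m_\lambda$.
* **(S)** The walkers end in adjacent pairs: $n$ is even, and $\operatorname{Prob}(\lambda)\propto m_\lambda$ on partitions with even rows.

The proofs will show that, under our assumptions, the normalizing sums are positive for large $n$.

### 2.2 The associated hook model

List the coordinates of all diagrams of the two schedules as $(\xi_\alpha)$ and $(\tilde\xi_\beta)$. We look for weights $z_\alpha,\tilde z_\beta\in(-1,1)$ such that
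$$
\xi_\alpha=\sum_\beta\frac{z_\alpha|\tilde z_\beta|}{1-z_\alpha\tilde z_\beta},\qquad
\tilde\xi_\beta=\sum_\alpha\frac{\tilde z_\beta|z_\alpha|}{1-z_\alpha\tilde z_\beta}, \tag{2.1}
$$
$$
\sum_\alpha\frac{|z_\alpha|}{(1+z_\alpha)^2}=\sum_\beta\frac{|\tilde z_\beta|}{(1+\tilde z_\beta)^2}. \tag{2.2}
$$
Read $z>0$ as a normal step of weight $z$, and $z<0$ as a super step of weight $|z|$. Then (2.1) says that step $\alpha$ of the hook model makes $|\xi_\alpha|$ moves on average. Equation (2.2) is the double saddle point equation of Ref. [8].

This matching combines two known ideas: the Vershik–Kerov correspondence between Frobenius coordinates and hook variables [18], and the maximum entropy method of Barvinok and Hartigan [19].

Fix $K>0$ and $0<r<1$. We call the pair of schedules **$(K,r)$-regular** if

* every diagram has at most $K\sqrt n$ boxes, and
* (2.1)–(2.2) have a solution with all $|z_\alpha|,|\tilde z_\beta|\le r$.

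A single schedule is called regular if it is regular when paired with itself, with $\tilde z=z$. This convention is used in cases (O) and (S). We define
$$
c=\sum_\alpha\frac{|z_\alpha|}{1+z_\alpha}+\sum_\beta\frac{|\tilde z_\beta|}{1+\tilde z_\beta},\qquad
2\sigma^3=\sum_\alpha\frac{|z_\alpha|(1-z_\alpha)}{(1+z_\alpha)^3}+\sum_\beta\frac{|\tilde z_\beta|(1-\tilde z_\beta)}{(1+\tilde z_\beta)^3}. \tag{2.3}
$$

**Lemma 1.** *Suppose that every diagram has at most $K\sqrt n$ boxes.*

*(a) A schedule in which every diagram occurs at least $\sqrt n/K$ times is regular, with $r^2=K^2/(1+K^2)$.*

*(b) A schedule, or a pair of schedules, whose rows and columns have length at most $\sqrt n/100$ is regular, with $r=1/2$.*

*Proof.* (a) Give $z_\alpha$ the sign of $\xi_\alpha$, and let $\pm$ denote the sign of $\xi_\alpha\xi_\beta$. The function
$$
\tfrac12\sum_{\alpha,\beta}\mp\log(1-z_\alpha z_\beta)-\sum_\alpha|\xi_\alpha|\log|z_\alpha|
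$$
is strictly convex in the variables $\log|z_\alpha|<0$, and it tends to infinity outside compact sets. Its minimizer solves (2.1). By uniqueness, equal coordinates have equal weights. Hence
$$
K\sqrt n\ge|\xi_\alpha|\ge\frac{\sqrt n}{K}\,\frac{z_\alpha^2}{1-z_\alpha^2}.
$$

(b) Take $S\in[n/2,2n]$ and probability vectors $g,\tilde g$ with $g_\alpha\le2|\xi_\alpha|/n$ and $\tilde g_\beta\le2|\tilde\xi_\beta|/n$. Then
$$
\Gamma_{\alpha\beta}=\big(1-\operatorname{sgn}(\xi_\alpha\tilde\xi_\beta)Sg_\alpha\tilde g_\beta\big)^{-1}\in[0.99,1.01].
$$
Define new values of $g,\tilde g,S$ by
$$
g_\alpha\propto\frac{|\xi_\alpha|}{\sum_\beta\Gamma_{\alpha\beta}\tilde g_\beta},\qquad
\tilde g_\beta\propto\frac{|\tilde\xi_\beta|}{\sum_\alpha\Gamma_{\alpha\beta}g_\alpha},\qquad
S=\frac n{\sum\Gamma_{\alpha\beta}g_\alpha\tilde g_\beta}.
$$
This map preserves the above compact convex set, so it has a fixed point. At that point $|z_\alpha|=\rho\sqrt S\,g_\alpha$ and $|\tilde z_\beta|=\rho^{-1}\sqrt S\,\tilde g_\beta$ solve (2.1). By the intermediate value theorem, some $\rho\in[\frac12,2]$ gives (2.2). For a single schedule, restrict to $g=\tilde g$ and $\rho=1$. ∎

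From now on we consider a sequence of $(K,r)$-regular data with $n\to\infty$. We put
$$
N=\sqrt n,\qquad \nu=\frac1N\sum_\alpha|z_\alpha|\,\delta_{z_\alpha},\qquad \tau_j=\int z^{j-1}d\nu(z), \tag{2.4}
$$
and we define $\tilde\nu,\tilde\tau$ in the same way. Equation (2.1) becomes
$$
\xi_\alpha=Nw_{\tilde\tau}(z_\alpha),\qquad \tilde\xi_\beta=Nw_\tau(\tilde z_\beta).
$$
By (2.2) and $\sum|\xi_\alpha|=n$, the masses $\tau_1,\tilde\tau_1$ are bounded above and below. Hence $c\asymp N$ and $\sigma\asymp N^{1/3}$.

To prove a limit theorem, it is enough to prove it along a subsequence of any given sequence. We may therefore assume that $\nu$ and $\tilde\nu$ converge weakly. We fix $r<R<R'<1$ and write $\mathcal H$ for the Hilbert space with norm $|\cdot|_R$.

## 3. Asymptotics of Schur Functions

### 3.1 Hook-content formula

In this subsection $\nu$ ranges over any weakly compact set of nonzero positive measures on $[-r,r]$, and $\tau$ is its moment sequence as in (2.4). Put
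$$
D_x(u,v)=\frac{w_x(u)-w_x(v)}{u-v},\qquad\text{so that}\qquad D_\tau(u,v)=\int\frac{d\nu(z)}{(1-zu)(1-zv)} .
$$
For $|u|<1$, the argument of $1-zu$ varies by less than $\pi/2$ as $z$ runs over $[-1,1]$. So the integrand stays in a sector of opening less than $\pi$, and $D_\tau\ne0$ for $|u|,|v|<1$.

Fix $r<r_0<r_1<r_2<r_3<R$, and let $|x-\tau|_R\le\epsilon_0$ with $\epsilon_0$ small. By compactness, $|D_x|$ is bounded above and below for $|u|,|v|\le r_3$. Thus $w_x$ is univalent there, and its inverse $u_x$ maps $w_\tau([-r,r])$ into $|u|\le r_0$. On this interval we set
$$
V_x(t)=\int_0^t\log\frac{t'}{u_x(t')}\,dt'=\Phi_x(u_x(t))+t\log\frac t{u_x(t)}-t. \tag{3.1}
$$

**Proposition 2.** *There is $\epsilon_0>0$, independent of $K$, with the following property. Suppose that $|x-\tau|_R\le\epsilon_0$, that $|\mu|\le KN$, and that all coordinates $\xi$ of $\mu$ lie in $Nw_\tau([-r,r])$. Then, uniformly for large $N$,*
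$$
\log|s_\mu(Nx)|=\log\frac{N^{|\mu|}}{\operatorname{hk}(\mu)}+N\sum_\xi\operatorname{sgn}(\xi)\operatorname{Re}V_x(\xi/N)+O\Big(\frac{|\mu|}N\Big). \tag{3.2}
$$

Related asymptotics of finite rank are in Ref. [20]. Here the rank $d$ of $\mu$ may be of order $\sqrt N$, and the determinant (1.1) then has exponentially large cancellations.

*Proof.* **One row.** Let $H=e^{N\Phi_x}$, $\omega_a=u_x(a/N)$ and $\mathcal L_a\Psi=[u^a]\,H\Psi$. For $|\omega|\le r_1$ define
$$
(\mathcal U_\omega\Psi)(u)=u\frac{\partial}{\partial u}\,\frac{\Psi(u)-\Psi(\omega)}{w_x(u)-w_x(\omega)} .
$$
For any analytic $f$ we have $\mathcal L_a\big((Nw_x-a)f+uf'\big)=0$. Therefore
$$
\mathcal L_a\Psi=h_a\Psi(\omega_a)-N^{-1}\mathcal L_a(\mathcal U_{\omega_a}\Psi).
$$
Let $\|\cdot\|_\rho$ be the supremum on $|u|\le\rho$. Cauchy's estimate on $k$ nested discs gives $\|\mathcal U_\omega^k\Psi\|_{r_2}\le(C_1k)^k\|\Psi\|_{r_3}$. Iterating $k_0=\lfloor N/(eC_1)\rfloor$ times, we obtain
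$$
\mathcal L_a\Psi=h_a\,(\mathcal A\Psi)(\omega_a)+O\big(e^{-k_0}\|\mathcal L_a\|\,\|\Psi\|_{r_3}\big). \tag{3.3}
$$
Here $\|\mathcal L_a\|$ is the norm with respect to $\|\cdot\|_r$, and
$$
(\mathcal A\Psi)(\omega)=\sum_{k<k_0}(-N)^{-k}(\mathcal U^k_\omega\Psi)(\omega)=\Psi(\omega)+O\big(|\omega|\,\|\Psi\|_{r_3}/N\big).
$$
The factor $|\omega|$ appears because the terms with $k\ge1$ vanish at $\omega=0$. The function $\mathcal A\Psi$ is analytic on $|\omega|\le r_1$ and does not depend on $a$.

Put $g_a=(\omega_1\cdots\omega_a)^{-1}$. Comparing a sum with the integral (3.1) gives
$$
\log|g_a|=\log\frac{N^a}{a!}+N\operatorname{Re}V_x\Big(\frac{a+\frac12}N\Big)-\frac12\log|x_1|+O\Big(\frac{a+1}N\Big). \tag{3.4}
$$
We have $\Phi_\tau(u)=-\int z^{-1}\log(1-zu)\,d\nu$, so on a circle about $0$ its real part is largest at the positive point. Cauchy's bound on the circle of radius $u_\tau(a/N)$, together with (3.1) and Stirling's formula, then gives $\|\mathcal L_a\|\le e^{C\epsilon_0N}|g_a|$.

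We choose $\epsilon_0$ so small that the error in (3.3) is $O(e^{-\eta N}|g_a|\|\Psi\|_{r_3})$. Taking $\Psi(u)=u$, we find
$$
\frac{h_{a-1}}{g_{a-1}}=\frac{h_a}{g_a}\big(1+O(N^{-1})\big)+O(Ne^{-\eta N}).
$$
Since $h_0=g_0=1$ and $a=O(N)$, induction gives $|h_a/g_a|=e^{O(a/N)}$. Thus (3.4) holds for $h_a$, and the error in (3.3) is $O(e^{-\eta N}|h_a|\|\Psi\|_{r_3})$.

Replacing $\Phi_x(u)$ by $-\Phi_x(-u)$ reflects $\nu$. It gives the same statements for $e_b$, with $-V_x(-t)$ in place of $V_x(t)$.

**One hook.** Applying $u\partial_u+v\partial_v+1$ to (1.1) gives
$$
(a+b+1)(-1)^bs_{(a|b)}=N\,[u^av^b]\,\frac{H(u)}{H(v)}D_x(u,v). \tag{3.5}
$$
Put $u_i=u_x((a_i+\frac12)/N)$ and $v_j=u_x(-(b_j+\frac12)/N)$. Then $a_i+b_j+1=N(u_i-v_j)D_x(u_i,v_j)$.

We apply (3.3) in both variables. The half-integer shifts are analytic changes of variable within $O(1/N)$ of the identity. Hence
$$
s_{(a_i|b_j)}=h_{a_i}e_{b_j}\,\frac{M(u_i,v_j)+O(e^{-\eta N})}{u_i-v_j}. \tag{3.6}
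$$
Here $M=1+O(1/N)$ is a single function, analytic on a bidisc of fixed radius greater than $r_0$.

**The determinant.** Let $\mathsf C=(1/(u_i-v_j))$. We remove the factors $h_{a_i}$, $e_{b_j}$ and $M(u_i,u_i)$ from (3.6). The last of these contribute $e^{O(d/N)}$. The remaining matrix is $\mathsf C+\mathsf S+\mathsf E$, where $\mathsf E=O(e^{-\eta N})$ and $\mathsf S_{ij}=S(u_i,v_j)$, with the analytic function
$$
S(u,v)=\frac{M(u,v)/M(u,u)-1}{u-v}=O(1/N).
$$
Cauchy's formula, on a circle of radius slightly larger than $r_0$, gives a factorization $\mathsf S=\mathsf X\hat S\mathsf Y$. Here $\hat S$ is the integral operator on the circle with kernel $S$. The operators $\mathsf X$ and $\mathsf Y$ have kernels $1/(u-u_i)$ and $1/(v-v_j)$.

The product formula for the Cauchy determinant with one more row and column gives the kernel of $\mathsf Y\mathsf C^{-1}\mathsf X$:
$$
\sum_{i,j}\frac{(\mathsf C^{-1})_{ji}}{(v-v_j)(u-u_i)}=\frac{1-f(v)/f(u)}{u-v},\qquad f(u)=\prod_i\frac{u-u_i}{u-v_i}.
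$$
Since $\sum|u_i-v_i|=O(|\mu|/N)=O(1)$, both $\log f$ and its derivative are bounded on the circle. So this kernel is bounded, and $\mathsf Y\mathsf C^{-1}\mathsf X\hat S$ has trace norm $O(1/N)$. It follows that $\det(1+\mathsf C^{-1}\mathsf S)=1+O(1/N)$.

The points $u_i,v_j$ are at least $\eta/N$ apart. So the entries of $\mathsf C^{-1}$ are at most $N^{O(d)}=e^{o(N)}$. The same bound holds for
$$
(1+\mathsf C^{-1}\mathsf S)^{-1}=1-\mathsf C^{-1}\mathsf X\hat S\,(1+\mathsf Y\mathsf C^{-1}\mathsf X\hat S)^{-1}\mathsf Y .
$$
Hence $\mathsf E$ changes the determinant only by a factor $1+O(e^{-\eta N})$.

Finally, the product formula gives
$$
\frac{\det\mathsf C}{\det\big(N/(a_i+b_j+1)\big)}=\prod_iD_x(u_i,v_i)\prod_{i<j}\frac{D_x(u_i,v_j)D_x(v_i,u_j)}{D_x(u_i,u_j)D_x(v_i,v_j)} .
$$
The first product has modulus $|x_1|^de^{O(|\mu|/N)}$, which cancels the terms $-\frac12\log|x_1|$ in (3.4). In the second product, each factor has log-modulus $O(|u_i-v_i||u_j-v_j|)$. These add up to $O(|\mu|^2/N^2)=O(|\mu|/N)$. With (1.2), we obtain (3.2). ∎

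### 3.2 Expansion at the saddle point

We sum (3.2), centered at $\tilde\tau$, over the schedule. This gives
$$
\log|G(Nx)|=\text{const}+N^2\operatorname{Re}\int\frac{V_x(w_{\tilde\tau}(z))}{z}\,d\nu(z)+O(N).
$$
In particular $G(Nx)$ has no zeros near $\tilde\tau$. Also $G(N\tilde\tau)>0$, since it is a product of hook Schur functions in positive variables.

By (3.1), the first two derivatives of $V_x(t)$ in the direction $\delta$ are $\Phi_\delta(u)$ and $-w_\delta(u)^2/(uw_x'(u))$, where $u=u_x(t)$. The error $O(N)$ is the real part of a holomorphic function. By the Borel–Carathéodory inequality its derivatives are also $O(N)$ on a smaller ball. So for $|\delta|_R\le\epsilon_0N/2$,
$$
\frac{G(N\tilde\tau+\delta)}{G(N\tilde\tau)}=\exp\Big(N\langle\tau,\delta\rangle-\tfrac12\langle\delta,Q\delta\rangle+\Lambda(\delta)+O\Big(\frac{|\delta|_R^2+|\delta|_R^3}N\Big)\Big). \tag{3.7}
$$
Here $\Lambda$ is linear with real coefficients, $|\Lambda(\delta)|\le C|\delta|_R$, and
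$$
(Q\delta)_j=j\int z^{j-1}f_\delta(z)\,d\nu(z),\qquad f_\delta(z)=\frac{w_\delta(z)}{z\,w'_{\tilde\tau}(z)} .
$$
The same holds for $\tilde G$ near $N\tau$. The forms $Q,\tilde Q$ converge in norm on $\mathcal H$. Passing to a subsequence, we assume that $\Lambda,\tilde\Lambda$ converge weakly.

Consider the positive measure $(1-z\tilde z)^{-2}d\nu(z)\,d\tilde\nu(\tilde z)$. Its marginals are $w'_{\tilde\tau}\,d\nu$ and $w'_\tau\,d\tilde\nu$. For real $\delta$, the number $\langle\delta,Q\delta\rangle$ is the integral of $f_\delta(z)^2$ against it. Moreover $\tilde f_{Q\delta}(\tilde z)$ is the conditional mean of $f_\delta(z)$ given $\tilde z$. Jensen's inequality gives
$$
0\le\langle Q\delta,\tilde QQ\delta\rangle\le\langle\delta,Q\delta\rangle , \tag{3.8}
$$
with equality on the right only if $f_\delta$ is constant $\nu$-almost everywhere. We conclude that
$$
Q(j\tilde\tau_j)=(j\tau_j),\qquad \tilde Q(j\tau_j)=(j\tilde\tau_j),\qquad \ker(1-\tilde QQ)=\mathbb R\,(j\tilde\tau_j). \tag{3.9}
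$$
The same arguments apply to the limits of $\nu$ and $\tilde\nu$.

### 3.3 A global bound

Put $\Omega=\langle\tau,\tilde\tau\rangle$ and
$$
W(x)=\int\max_\theta\operatorname{Re}\frac{\Phi_x(ze^{i\theta})}z\,d\nu(z).
$$

**Proposition 3.** *Uniformly on bounded subsets of $\mathcal H$,*
$$
|G(Nx)|\le G(N\tilde\tau)\,e^{N^2(W(x)-\Omega+o(1))}. \tag{3.10}
$$
*On the whole of $\mathcal H$ we have $|G(Nx)|\le G(N\tilde\tau)\,e^{CN^2(1+|x|_R)}$.*

*Proof.* Fix a small $\gamma>0$, and then a much smaller $\vartheta>0$. Call a coordinate *short* if $|\xi_\alpha|\le\vartheta N$, and *long* otherwise. With $a=|\xi_\alpha|-\frac12$, define
$$
E_\alpha=\big(e^\gamma(|x_1|+\gamma)\big)^{|\xi_\alpha|}\quad\text{(short)},\qquad
E_\alpha=\frac{a!}{(N|z_\alpha|)^a}\max_{|u|=|z_\alpha|}|H(u)|^{\operatorname{sgn}z_\alpha}\quad\text{(long)}.
$$

Suppose first that $|\mu|\le KN$ and that all coordinates of $\mu$ are short. We claim that
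$$
|s_\mu(Nx)|\le\frac{N^{|\mu|}}{\operatorname{hk}(\mu)}\prod_\alpha E_\alpha , \tag{3.11}
$$
where the product runs over the coordinates of $\mu$. By the maximum principle in $x_1$, it is enough to prove this for $|x_1|\ge\gamma$, with $|x_1|$ in place of $|x_1|+\gamma$. Homogeneity gives
$$
s_\mu(Nx)=(x_1/\rho)^{|\mu|}s_\mu(\rho Nx'),\qquad x'_j=\rho^{j-1}x_j/x_1^j .
$$
For small fixed $\rho$, the point $x'$ is as close as we wish to $(1,0,0,\dots)$. Proposition 2 with $\nu=\delta_0$ now gives (3.11), provided that $\vartheta\le r\rho$.

A general $\mu$ in the schedule has at most $K/\vartheta$ long coordinates. We expand (1.1) along the corresponding rows and columns. There are $N^{O(1)}$ terms. Each is a product of boundedly many entries and one minor. The minor is a Schur function, to which (3.11) applies.

We bound the entries by (3.5) and Cauchy's inequality. We use the radius $|z_\alpha|$ for a long coordinate and $a/(N(|x_1|+\gamma))$ for a short one. On the latter circle $|N\Phi_x|\le a$, if $\vartheta$ is small. So in both cases the coordinate contributes at most $N^{O(1)}E_\alpha N^a/a!$.

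Deleting boundedly many rows and columns changes $\det(1/(a_i+b_j+1))$ by a factor $N^{O(d)}$. Hence (3.11) holds for $\mu$ up to a factor $N^{O(\sqrt N)}$. Only $O(N)$ coordinates in the schedule are long, so the total loss is $e^{o(N^2)}$.

We now compare with (3.2) at $x=\tilde\tau$. We claim that
$$
\log E_\alpha-N\operatorname{sgn}(\xi_\alpha)V_{\tilde\tau}(\xi_\alpha/N)\le N|z_\alpha|\Big(\max_\theta\operatorname{Re}\frac{\Phi_x(z_\alpha e^{i\theta})}{z_\alpha}-\frac{\Phi_{\tilde\tau}(z_\alpha)}{z_\alpha}+C\gamma\Big).
$$
For a long coordinate this follows from (3.1) and Stirling's formula. For a short one, we have $|\xi_\alpha|=N|z_\alpha|(\tilde\tau_1+O(\vartheta))$. The inequality $\log t\le t-1$ then bounds the left side by $N|z_\alpha|(|x_1|-\tilde\tau_1+O(\gamma))$, which gives the claim. Summing over $\alpha$ and letting $\gamma\to0$ proves (3.10).

Finally, $G$ has degree at most $n$. So for $|x|_R\ge1$ we have $|G(Nx)|\le|x|_R^{\,n}\sup_{|x'|_R\le1}|G(Nx')|$, which gives the second bound. ∎

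Let $\mathcal T$ be the set of sequences $y_j=\int z^{j-1}e^{ij\theta}d\hat\nu(z,\theta)$, where $\hat\nu$ is any positive measure with first marginal $\nu$. This set is convex and compact, and $W(x)=\max_{y\in\mathcal T}\operatorname{Re}\langle x,y\rangle$. For $x\in\tilde{\mathcal T}$ and $y\in\mathcal T$, summing the series gives
$$
\Omega-\operatorname{Re}\langle x,y\rangle=\iint\frac1{2z\tilde z}\log\Big(1+\frac{z\tilde z\,|1-e^{i(\theta+\tilde\theta)}|^2}{(1-z\tilde z)^2}\Big)\ \ge0 . \tag{3.12}
$$
For either sign of $z\tilde z$, the integrand is positive unless $\theta+\tilde\theta\equiv0$. So equality forces $\tilde\theta$ to be constant, that is,
$$
x\in\mathcal O=\{\tilde\tau^\theta:\theta\in\mathbb R\}.
$$

## 4. Partition Function and Gaussian Integral

We treat case (U). Let $Z(\zeta,\tilde\zeta)$ be the bilinear Hall product of $G(\cdot+\zeta)$ and $\tilde G(\cdot+\tilde\zeta)$. Then $Z(0,0)=\sum m_\lambda\tilde m_\lambda$.

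**Proposition 4.** *For large $n$ we have $Z(0,0)>0$. Uniformly for $|\zeta|_R+|\tilde\zeta|_R\le N^{-1/4}$,*
$$
\frac{Z(\zeta,\tilde\zeta)}{Z(0,0)}=\int_{-\pi}^{\pi}\frac{d\theta}{2\pi}\,(1+o(1))\,e^{N\langle\tau,\zeta^\theta\rangle+N\langle\tilde\tau,\tilde\zeta^{-\theta}\rangle}+O(e^{-\eta N^2}). \tag{4.1}
$$

The proof occupies this section.

### 4.1 Choice of the contour

Let the $p_j$ be independent centered complex Gaussians with $\mathbb E|p_j|^2=j$. The Hall product of two polynomials is $\mathbb E[f(p)g(\bar p)]$. We deform the contour $q=\bar p$ to
$$
q=\bar p+NY(x),\qquad x=p/N .
$$
Here $Y$ is a $C^1$ map on $\mathcal H$ with $|Y_j|\le Cr^j$, whose derivative has bounded rank and norm. Then
$$
Z(\zeta,\tilde\zeta)=\mathbb E\Big[G(p+\zeta)\,\tilde G(q+\tilde\zeta)\,e^{-N\langle p,Y(x)\rangle}J(x)\Big],\qquad J=\det\Big(1+\frac{\partial Y}{\partial\bar x}\Big). \tag{4.2}
$$
In finitely many variables, this is Stokes' theorem for the holomorphic form $f(p)g(q)e^{-\langle p,q\rangle}dp\wedge dq$. In general, let $\Pi_k$ be the projection on the first $k$ coordinates. We replace $Y$ by $\Pi_kY\Pi_k$ and let $k\to\infty$ by dominated convergence.

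Put $\mathcal Z=G(N\tilde\tau)\tilde G(N\tau)e^{-N^2\Omega}$. By Proposition 3, the exponential rate of the integrand relative to $\mathcal Z$, including the Gaussian weight, is at most
$$
\mathcal S(x,Y)=W(x)+\tilde W(\bar x+Y)-\operatorname{Re}\langle x,Y\rangle-\|x\|^2-\Omega .
$$
This function is upper semicontinuous in $x$ and **convex in $Y$**. It is invariant under $(x,Y)\mapsto(x^\theta,Y^{-\theta})$. We construct $Y$ so that $\mathcal S<0$ away from $\mathcal O$. During the construction, $\nu$ and $\tilde\nu$ stand for their limits.

**Near $\mathcal O$.** Write $x=\tilde\tau+\delta$ and $\delta=\delta'+i\delta''$, with $\delta',\delta''$ real and $\delta_1''=0$. For a real operator $A$, take
$$
Y_0(x)=\tau-\tilde\tau+i(1-A)\delta'',\qquad\text{so that}\qquad \bar x+Y_0=\tau+\tilde\delta,\quad\tilde\delta=\delta'-iA\delta''. \tag{4.3}
$$
As in (3.12), the function $\operatorname{Re}\Phi_{\tilde\tau}(ze^{i\theta})/z$ has its only maximum at $\theta=0$. Its second derivative there is $-w'_{\tilde\tau}(z)<0$. Perturbing this maximum gives
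$$
W(\tilde\tau+\delta)=\Omega+\langle\tau,\delta'\rangle+\tfrac12\langle\delta'',Q\delta''\rangle+O(|\delta|_R^3),
$$
and likewise for $\tilde W$. Hence $\mathcal S=-\|\delta'\|^2+\mathcal B_A(\delta'')+O(|\delta|_R^3)$, where
$$
\mathcal B_A(y)=\tfrac12\langle y,Qy\rangle+\tfrac12\langle Ay,\tilde QAy\rangle-\langle y,Ay\rangle .
$$

First take $A_0=Q+\kappa(1-\tilde QQ)$ with small $\kappa>0$, and put $g=(1-\tilde QQ)y$. By (3.8),
$$
\mathcal B_{A_0}(y)\le-\kappa\|g\|^2+\tfrac12\kappa^2\langle g,\tilde Qg\rangle\le-\tfrac12\kappa\|g\|^2 .
$$
The operators $Q,\tilde Q$ are compact for the norm $\|\cdot\|$, and $\tilde\tau_1>0$. So (3.9) gives $\|g\|\ge\eta\|y\|$ when $y_1=0$.

Now take $A=\Pi_kA_0\Pi_k+1-\Pi_k$. As $k\to\infty$, both $A-A_0-(1-\kappa)(1-\Pi_k)$ and $\tilde Q(1-\Pi_k)$ tend to $0$ in norm. Thus for a large fixed $k$,
$$
\mathcal B_A(y)\le-\eta\|y\|^2\qquad(y_1=0). \tag{4.4}
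$$
We extend $Y_0$ to a neighborhood of $\mathcal O$ by $Y_0(x^\theta)=Y_0(x)^{-\theta}$. It is a smooth function of $x_1,\dots,x_k$, and near $\mathcal O$ it satisfies $\mathcal S\le-\eta\operatorname{dist}(x,\mathcal O)^2$.

**Away from $\mathcal O$.** There is a constant $C_2$ such that $\mathcal S(x,0)\le-1$ whenever $\|x\|>C_2$. For $x\notin\mathcal O$ with $\|x\|\le C_2$, there is a finitely supported $y$ with
$$
W(x)+\tilde W(y)-\operatorname{Re}\langle x,y\rangle<\Omega .
$$
Indeed, if $x\in\tilde{\mathcal T}$, then $y=0$ works by (3.12). Otherwise we take a large multiple of a functional that separates $x$ from $\tilde{\mathcal T}$. A long truncation $Y_x$ of $y-\bar x$ then makes $\mathcal S(\cdot,Y_x)$ uniformly negative on a ball about $x$.

The set $\{\|x\|\le C_2\}$ is compact in $\mathcal H$. Remove a small open neighborhood of $\mathcal O$, and cover the rest by finitely many such balls. Join the constants $Y_x$ and $0$ by a smooth partition of unity, and average over rotations. Finally join the result to $Y_0$ by a rotation invariant cutoff. Each operation takes convex combinations, so it preserves the negative bounds on $\mathcal S$.

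We obtain an admissible map $Y$ with $Y(x^\theta)=Y(x)^{-\theta}$. It equals $Y_0$ near $\mathcal O$, and $\sup\mathcal S<0$ outside every neighborhood of $\mathcal O$. For finite $n$ we use the actual $\tau-\tilde\tau$ in (4.3). This changes $\mathcal S$ by $o(1)$ on bounded sets.

### 4.2 Evaluation

The variable $p/N$ satisfies a large deviation principle in $\mathcal H$, with speed $N^2$ and rate $\|x\|^2$. By Varadhan's upper bound [21] and Proposition 3, the complement of any neighborhood of $\mathcal O$ contributes $O(\mathcal Ze^{-\eta N^2})$ to (4.2).

Near $\mathcal O$ we write $p=(N\tilde\tau+\delta)^{-\theta}$, with $\delta_1$ real and $|\delta|_R\le\epsilon N$. Then $q=(N\tau+\tilde\delta)^\theta$. We use polar coordinates for $p_1$, shift the Gaussian measure, and apply (3.7). The terms of order $N$ that are linear in $\delta,\tilde\delta$ cancel. The contribution is
$$
2\sqrt\pi\,N\mathcal Z\int\frac{d\theta}{2\pi}\,e^{N\langle\tau,\zeta^\theta\rangle+N\langle\tilde\tau,\tilde\zeta^{-\theta}\rangle}\;\mathbb E\Big[\Big(\tilde\tau_1+\frac{\delta_1}N\Big)J\,e^{\Xi};\ |\delta|_R\le\epsilon N\Big].
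$$
Here $\delta$ has the Gaussian weight $e^{-\|\delta\|^2}$ on $\{\delta_1''=0\}$. Uniformly in $\theta,\zeta,\tilde\zeta$, the exponent $\Xi$ converges pointwise to $\Xi_2+\Lambda(\delta)+\tilde\Lambda(\tilde\delta)$, where
$$
\Xi_2=-\tfrac12\langle\delta,Q\delta\rangle-\tfrac12\langle\tilde\delta,\tilde Q\tilde\delta\rangle-i\langle\delta,(1-A)\delta''\rangle .
$$

The form $\Xi_2$ is continuous on $\mathcal H$, hence of trace class relative to $\|\cdot\|^2$. By (3.8) and (4.4), it satisfies $\operatorname{Re}\Xi_2\le(1-\eta)\|\delta\|^2$. Also $\operatorname{Re}\Xi\le\operatorname{Re}\Xi_2+C\epsilon|\delta|_R^2+C_\epsilon$ for large $n$. So for small $\epsilon$, dominated convergence applies. The expectation tends to
$$
\tilde\tau_1\,J(\tilde\tau)\;\mathbb E\,e^{\Xi_2+\Lambda+\tilde\Lambda}.
$$
This Gaussian integral is an exponential divided by the square root of a Fredholm determinant, so it is nonzero.

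It remains to show that $J(\tilde\tau)\ne0$. If it vanished, the tangent space of the contour would contain a complex line. Consider the holomorphic quadratic form
$$
-\tfrac12\langle\delta,Q\delta\rangle-\tfrac12\langle\tilde\delta,\tilde Q\tilde\delta\rangle-\langle\delta,\tilde\delta\rangle .
$$
By (3.9), the rotation vector $(ij\tilde\tau_j,-ij\tau_j)$ lies in its kernel. On the tangent vectors with $\delta_1''=0$, its real part is $\operatorname{Re}\Xi_2-\|\delta\|^2$, which is negative definite. So on the whole tangent space the real part is nonpositive and vanishes only on a real line. But on a complex line it either changes sign or vanishes identically. This contradiction proves $J(\tilde\tau)\neq0$.

Dividing by the same formula with $\zeta=\tilde\zeta=0$, we obtain Proposition 4. ∎

## 5. Scaling Limit

All three limits are controlled by the function
$$
c(u)=\sum_\alpha\frac{|z_\alpha|e^u}{1+z_\alpha e^u}+\sum_\beta\frac{|\tilde z_\beta|e^{-u}}{1+\tilde z_\beta e^{-u}}=c+\sigma^3u^2+O(N|u|^3). \tag{5.1}
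$$
The expansion follows from (2.2) and (2.3). The real part of $e^{i\theta}/(1+ze^{i\theta})$ is an increasing function of $\cos\theta$, with derivative $(1-z^2)/|1+ze^{i\theta}|^4$. Also $|c'(u)|\le CN|u|$. Hence for small real $\kappa$ and $|\theta|\le\pi$,
$$
\operatorname{Re}c(\kappa+i\theta)\le c-\eta N\theta^2+CN\kappa^2 . \tag{5.2}
$$

### 5.1 Unitary class

We use exponential moments, as in the work of Okounkov [11] and Ahn [14]. For $k>0$ put
$$
\zeta_j(v)=2(-1)^{j-1}\sinh\Big(\frac{jk}{2\sigma}\Big)e^{jv/\sigma},\qquad\tilde\zeta(v)=\zeta(-v).
$$
By the boson–fermion correspondence [22], the operator
$$
f(p)\longmapsto\frac1{2\sigma\sinh(k/2\sigma)}\int\frac{dv}{2\pi i}\,e^{\langle\zeta(v),p\rangle}f(p+\tilde\zeta(v))
$$
multiplies $s_\lambda$ by $\sum_je^{k(\lambda'_j-j+1/2)/\sigma}$. The integral runs over a vertical segment $|\operatorname{Im}v|\le\pi\sigma$.

We apply $m$ such operators, with parameters $k_1,\dots,k_m$, to $\tilde G$, and we pair the result with $G$. The adjoint of multiplication by $e^{\langle\zeta,p\rangle}$ is translation by $\zeta$. With $X_j=(L_j-j+\frac12-c)/\sigma$, we obtain
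$$
\mathbb E\prod_{a=1}^m\sum_je^{k_aX_j}=\int\prod_a\frac{e^{-k_ac/\sigma}\,dv_a}{4\pi i\sigma\sinh(k_a/2\sigma)}\ \prod_{a<b}e^{\langle\tilde\zeta^{(a)},\zeta^{(b)}\rangle}\ \frac{Z\big(\sum\zeta^{(a)},\sum\tilde\zeta^{(a)}\big)}{Z(0,0)} .
$$
The real parts of the $v_a$ are fixed, with $\operatorname{Re}(v_a-v_b)>(k_a+k_b)/2$ for $a<b$. Writing $v=v_a-v_b$, we have
$$
e^{\langle\tilde\zeta^{(a)},\zeta^{(b)}\rangle}=\frac{\cosh(v/\sigma)-\cosh((k_a-k_b)/2\sigma)}{\cosh(v/\sigma)-\cosh((k_a+k_b)/2\sigma)},
$$
which is bounded on the contours.

The shifts have norm $O(N^{-1/3})$, so Proposition 4 applies. The angle $\theta$ in (4.1) is absorbed by a common imaginary translation of the $v_a$, under which the integrand is periodic. The exponent belonging to one variable $v$ is
$$
N\langle\tau,\zeta(v)\rangle+N\langle\tilde\tau,\tilde\zeta(v)\rangle-\frac{kc}\sigma=\frac1\sigma\int_{v-k/2}^{v+k/2}\big(c(u/\sigma)-c\big)\,du\ \longrightarrow\ kv^2+\frac{k^3}{12}.
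$$
By (5.2), its real part is at most $C-\eta(\operatorname{Im}v)^2$. So by dominated convergence the moments tend to
$$
\int\prod_a\frac{e^{k_av_a^2+k_a^3/12}\,dv_a}{2\pi i\,k_a}\ \prod_{a<b}\frac{4(v_a-v_b)^2-(k_a-k_b)^2}{4(v_a-v_b)^2-(k_a+k_b)^2}.
$$
This integral equals $\mathbb E\prod_a\sum_je^{k_a\mathfrak a_j}$, where $\mathfrak a_1>\mathfrak a_2>\cdots$ is the Airy point process [14, Appendix B].

Thus the Laplace transforms of all moment measures of $\sum\delta_{X_j}$ converge on $(0,\infty)^m$. The limiting measures do not charge hyperplanes on which one coordinate is constant. So the joint moments of the counts $\#\{j:X_j>s\}$ converge. The Airy counts have exponential moments, and are therefore determined by their moments. We have reached the first result.

**Theorem 1.** *Fix $K>0$ and $0<r<1$. In case (U), along any sequence of $(K,r)$-regular pairs of schedules with $n\to\infty$, and for every fixed $m$,*
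$$
\Big(\frac{L_1-c}\sigma,\dots,\frac{L_m-c}\sigma\Big)\longrightarrow(\mathfrak a_1,\dots,\mathfrak a_m)
$$
*in distribution, with $c$ and $\sigma$ given by (2.3). In particular, $\operatorname{Prob}(L_1\le c+s\sigma)$ tends to the GUE Tracy–Widom distribution $F_2(s)$.*

### 5.2 Orthogonal and symplectic classes

Now $\tilde\tau=\tau$, and all sequences are real. Let $\mathcal A_s$ be the operator on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(s+x+y)$. In the normalization of Ref. [9], the GOE and GSE laws are [23]
$$
F_1(s)=\det(1-\mathcal A_s),\qquad F_4(s)=\tfrac12\big(\det(1-\mathcal A_s)+\det(1+\mathcal A_s)\big). \tag{5.3}
$$
We write $F=F_1$ in case (O), and $F=F_4$ in case (S).

Let $\mathbb E_\ell$ be the Haar average over $U\in O(\ell)$. In case (O) we include the probability density $\det(1+U)$. Put $p_j=\operatorname{tr}U^j$. Then $\mathbb E_\ell\,s_\lambda(p)$ equals $1$ if $\lambda$ is an allowed end point with $\ell(\lambda)\le\ell$, and $0$ otherwise [9]. Hence
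$$
\operatorname{Prob}(L_1\le\ell)=\mathbb E_\ell\,G(p)\big/\,\mathbb E_n\,G(p). \tag{5.4}
$$

For an exponentially decaying sequence $t$, define
$$
\sum_m\psi_m(t)e^{mu}=\exp\sum_j\frac{(-1)^{j-1}t_j}j\big(e^{ju}-e^{-ju}\big),\qquad\mathcal K_\ell=(\psi_{\ell+i+j})_{i,j\ge0}.
$$
Weyl's integration formula and the identities of Basor and Ehrhardt [24] (see also [25, Proposition 1.2]) give
$$
\mathbb E_\ell\,e^{\langle t,p\rangle}=e^{\frac12\|t\|^2+\langle t,\iota\rangle}\Delta_\ell(t), \tag{5.5}
$$
with the following ingredients.

* In case (O), $\iota$ is the indicator of the odd integers and $\Delta_\ell=\det(1-\mathcal K_{\ell+1})$.
* In case (S), $\iota$ is the indicator of the even integers and $\Delta_\ell=\frac12\sum_\pm\det(1\pm\mathcal K_\ell)$.

We take either $\ell=\lfloor c+s\sigma\rfloor$, or $\ell=n$. In the second case we read $F(s)$ as $1$.

**The Fredholm determinant.** Let $\zeta$ be finitely supported. Then $\psi_m(N\tau+\zeta)$ is a contour integral of $\exp(\int_0^uc(u')du'-mu)$, multiplied by a fixed analytic function that equals $1$ at $u=0$. We use the contour
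$$
u=\kappa+i\theta,\qquad \kappa=\sigma^{-1}+\epsilon|\theta|,\qquad|\theta|\le\pi .
$$
The exponent is purely imaginary on the imaginary axis. So by (5.2), for small $\epsilon$, its real part on the contour is at most $C-\kappa(m-c)-\eta N|\theta|^3$. Together with (5.1), this gives for $m\ge\ell$
$$
|\sigma\psi_m|\le Ce^{-(m-c)/\sigma},\qquad \sigma\psi_m-\operatorname{Ai}\Big(\frac{m-c}\sigma\Big)\to0 .
$$
After rescaling, $\mathcal K_\ell$ converges to $\mathcal A_s$ in Hilbert–Schmidt norm, or to $0$ if $\ell=n$. Its trace converges as well. Therefore
$$
\Delta_\ell(N\tau+\zeta)\to F(s). \tag{5.6}
$$

We also need a bound for general $\zeta$. The symbol has modulus one, so $\mathcal K_\ell$ is a real symmetric contraction. Hence $\Delta_\ell\le\exp\sum_{m\ge\ell}|\psi_m|$.

Put $B=1+\sum j|\zeta_j|$. Parseval's identity gives $\sum_i(B^4+i^4)|\psi_i(\zeta)|^2\le CB^4$. By the Cauchy–Schwarz inequality, $\sum_i(1+|i|)|\psi_i(\zeta)|\le CB^{3/2}$.

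Now $\psi(N\tau+\zeta)$ is the convolution of $\psi(N\tau)$ and $\psi(\zeta)$. Since $|\psi_m|\le1$, we have $\sum_{m\ge\ell-i}|\psi_m(N\tau)|\le C+|i|$. It follows that
$$
0\le\Delta_\ell(N\tau+\zeta)\le\exp\Big(C\big(1+\textstyle\sum j|\zeta_j|\big)^{3/2}\Big). \tag{5.7}
$$
The same bound holds at $(N\tau+\zeta)^\pi$, because the moduli $|\psi_m|$ are unchanged.

**The main contribution.** Define a positive measure for $\delta=p-N\tau$ by
$$
\mathbb M[f]=e^{-\frac12N^2\Omega-N\langle\tau,\iota\rangle}\,\mathbb E_\ell\big[e^{N\langle\tau,p\rangle}f(p-N\tau)\big].
$$
By (5.5),
$$
\mathbb M\big[e^{\langle\zeta,\delta\rangle}\big]=e^{\frac12\|\zeta\|^2+\langle\zeta,\iota\rangle}\Delta_\ell(N\tau+\zeta).
$$
We average this identity over independent Gaussians $\zeta_j$ of variance $2\eta j^2R'^{2j}$. The power $3/2$ in (5.7) is less than $2$, so for small $\eta$ we get
$$
\mathbb M\big[e^{\eta|\delta|_{R'}^2}\big]\le C. \tag{5.8}
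$$
Thus $\mathbb M$ is tight in $\mathcal H$. By (5.6), it converges weakly to $F(s)$ times the law of independent Gaussians with means $\iota_j$ and variances $j$.

We insert (3.7) on $|\delta|_R\le\epsilon N$. Since $Q\ge0$, the bound (5.8) gives uniform integrability for small $\epsilon$. Hence
$$
\mathbb E_\ell\big[G;\ |p-N\tau|_R\le\epsilon N\big]=\mathcal Z'\big(F(s)\,I+o(1)\big),\qquad\mathcal Z'=G(N\tau)\,e^{-\frac12N^2\Omega+N\langle\tau,\iota\rangle}. \tag{5.9}
$$
Here $I\in(0,\infty)$ is the Gaussian mean of $e^{-\frac12\langle\delta,Q\delta\rangle+\Lambda(\delta)}$. It does not depend on $s$.

**The other contributions.** The only other real point of $\mathcal O$ is $\tau^\pi$. In case (S), its neighborhood contributes the same amount (5.9), by the symmetry $U\mapsto-U$ and because $n$ is even. In case (O), the argument for (5.8) bounds its contribution by $C\mathcal Z'e^{-2N\langle\tau,\iota\rangle}$. This is negligible, since $\langle\tau,\iota\rangle\ge\tau_1$.

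For a large constant $C_3$, the region $|p|_{R'}>C_3N$ is negligible by (5.8) and Proposition 3. What remains is a compact set of points $x=p/N$ in $\mathcal H$, disjoint from $\mathcal O$.

Take such an $x$, with $\nu$ replaced by its limit. Choose $y\in\mathcal T$ with $W(x)=\operatorname{Re}\langle x,y\rangle$. By (3.12) we have $\|y\|^2\le\Omega$, with equality only for $y\in\mathcal O$. Since $x\notin\mathcal O$, this gives
$$
W(x)<\tfrac12\|x\|^2+\tfrac12\Omega .
$$
So a long truncation $t$ of $x$ satisfies $W(x)-\frac12\Omega<\langle t,x\rangle-\frac12\|t\|^2$. By (3.10), on a neighborhood of $x$ and for large $n$,
$$
|G(p)|\le G(N\tau)\exp\Big(N\langle t,p\rangle-\tfrac12N^2\big(\|t\|^2+\Omega\big)-\eta N^2\Big).
$$
By (5.5) and (5.7), the mean of the right side is at most $\mathcal Z'e^{-\eta N^2+O(N^{3/2})}$. Finitely many such neighborhoods cover the compact set.

We substitute (5.9) into the numerator and the denominator of (5.4). The factors $\mathcal Z'$ and $I$ cancel, and we arrive at the second result.

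**Theorem 2.** *Fix $K>0$ and $0<r<1$. Along any sequence of $(K,r)$-regular schedules with $n\to\infty$,*
$$
\operatorname{Prob}\Big(\frac{L_1-c}\sigma\le s\Big)\longrightarrow
\begin{cases}F_1(s)&\text{in case (O)},\\ F_4(s)&\text{in case (S)},\end{cases}
$$
*where $c$ and $\sigma$ are given by (2.3) with $\tilde z=z$.*

## 6. Some Special Cases

### 6.1 Tensor powers

Let $\mu=\mu(T)$ be any nonempty diagrams with $|\mu|\le K^2T$, and repeat $\mu$ for $T$ steps. This schedule is regular by Lemma 1(a). Let $V_\mu$ be the representation of $GL_\ell$ with highest weight $\mu$, where $\ell=\lfloor c+s\sigma\rfloor$. Divide each quantity below by its stable value at $\ell\ge n$. Theorems 1 and 2 give the limits as $T\to\infty$.

| Quantity | Limit of the ratio |
|---|---|
| dimension of the commutant of $GL_\ell$ on $V_\mu^{\otimes T}$ | $F_2(s)$ |
| number of irreducible summands of $V_\mu^{\otimes T}$, with multiplicity | $F_1(s)$ |
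| dimension of the $O(\ell)$-invariants in $V_\mu^{\otimes T}$, for even $n$ | $F_4(s)$ |

For the hook $\mu=(a|a)$ the weights are $\pm t$, and
$$
a+\frac12=\frac{2Tt^2}{1-t^4},\qquad c=\frac{4Tt}{1-t^2},\qquad\sigma^3=\frac{2Tt(1+6t^2+t^4)}{(1-t^2)^3}.
$$
These are the constants of the symmetric case of Ref. [8], with equally many normal and super steps.

### 6.2 Short rows and columns

Suppose that all diagrams have $O(\sqrt n)$ boxes, and that their rows and columns have length at most $k=o(n^{1/3})$. The weights in Lemma 1(b) are then $O(k/\sqrt n)$. Expanding (2.1)–(2.3) gives
$$
c=2\sqrt n-2\chi-2\tilde\chi+O(k^2/\sqrt n),\qquad\sigma\sim n^{1/6}.
$$
Here $\chi=\frac1{2n}\sum\xi_\alpha|\xi_\alpha|$ is the mean content of the $n$ boxes of the schedule. The error in $c$ is $o(\sigma)$. So in this range the diagrams affect the leading walkers only through their mean content.

### 6.3 Shuffles

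Split $\{1,\dots,n\}$ into consecutive intervals. Order the $i$-th interval by an independent uniform permutation of RSK shape $\mu^i$, and interleave these decks uniformly. The shape of the resulting permutation has law (U), with a return schedule of single boxes.

Hence, under the assumptions of Lemma 1(b), its longest decreasing subsequence obeys the GUE law. Sorted and reversed decks correspond to the positive and negative letters of the random words discussed in Ref. [8].

## 7. Conclusion and Discussion

For regular schedules, we have shown that the hook model of Ref. [8] describes the edge of vicious walkers with Littlewood–Richardson steps of any shape. The three boundary conditions lead to the three Tracy–Widom laws, with the common formula (2.3) for the center and the scale.

Our assumptions leave several questions open. The bound of $O(\sqrt n)$ moves per step is used in Proposition 2, and for much larger steps the center (2.3) may need a correction. Weights that reach or leave the boundary of $(-1,1)$ are not covered. In cases (O) and (S) we have treated only the first walker, and in all cases only one time.
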